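# Weighted Robin penalization of Dirichlet control problems in Lipschitz domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the penalty should be distributed along the boundary when a Dirichlet control problem is approximated by Robin problems. With a constant coefficient, convergence in a Lipschitz domain can be arbitrarily slow. For data in $L^p$, $2\le p<\infty$, we construct a weight for which the $L^2$ error in the control is $O(\varepsilon^{(p-1)/(2p-1)})$ in every bounded Lipschitz domain of $\mathbb R^n$. This holds for convex linear quadratic problems and, if $p>n/2$, for box-constrained semilinear problems under a second order sufficient condition. No nonnegative penalty of total mass $O(1/\varepsilon)$ gives a larger exponent in all Lipschitz domains.

**Mathematics Subject Classification.** 49M30, 35B25, 35J25, 31B25.

**Keywords and phrases.** Dirichlet control, Robin penalization, Lipschitz domain, harmonic measure, Rellich identity.

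## 1. Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$, and let $N>0$ and $\alpha<\beta$. We are concerned with the problem

$$(P)\quad\begin{cases}\min J(u)=\displaystyle\int_\Omega L(x,y_u)\,dx+\frac N2\int_\Gamma u^2\,d\sigma,\\ u\in U_{ad}=\{u\in L^2(\Gamma):\alpha\le u\le\beta\},\\ -\Delta y_u+a(x,y_u)=0\ \text{ in }\Omega,\qquad y_u=u\ \text{ on }\Gamma.\end{cases}$$

A *penalty coefficient* is a nonnegative function $b\in L^1(\Gamma)$, $b\not\equiv0$. We denote by $(P_b)$ the problem in which the boundary condition is replaced by

$$\partial_\nu y+b\,(y-u)=0\ \text{ on }\Gamma.$$

The customary choice is $b=1/\varepsilon$. Our question is what accuracy can be reached if a total penalty $\int_\Gamma b\,d\sigma$ of order $1/\varepsilon$ may be distributed freely.

For data in $L^p(\Omega)$, $2\le p<\infty$, we take $b=k/\varepsilon$, where

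$$k=-\partial_\nu\Theta,\qquad-\Delta\Theta=\operatorname{dist}(x,\Gamma)^{-1/p}\ \text{ in }\Omega,\qquad\Theta=0\ \text{ on }\Gamma,\tag{1.1}$$

and call the resulting problem $(P_\varepsilon)$. If $p>n/2$ and the bounds are finite, we prove that a local solution $\bar u$ satisfying the second order sufficient condition is approximated by local solutions of $(P_\varepsilon)$ with

$$\|\bar u_\varepsilon-\bar u\|_{L^2(\Gamma)}\le C\varepsilon^{\frac{p-1}{2p-1}}.$$

We also prove that no choice of $b$ gives a larger exponent in all Lipschitz domains, and that the constant coefficient gives no rate at all in this class.

Robin penalization with a constant coefficient was applied to Dirichlet control in [14, 2] and combined with finite elements in [7]. See [9] for the underlying singular perturbation. Casas, Mateos and Raymond [5] obtained the order $1-1/p$ in convex polygons, where $p>2$ is limited by the data and by the largest angle. Their proof rests on the fractional Sobolev regularity of the normal derivative of the adjoint state. Regularity of this kind has since been studied in general polygons [1] and convex polyhedra [20]. In a general Lipschitz domain it is not available, since Costabel [8] showed that smooth data need not give any Sobolev regularity beyond $H^{3/2}(\Omega)$. We know of no earlier rate in this class, for any coefficient. Our exponent concerns the whole class; in convex polygons the estimate of [5] is stronger.

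The idea is that the penalized optimal control is the projection of $b$ times the trace of an $H^1$ function, whereas $\bar u$ can be as rough as the Poisson kernel. The coefficient must therefore supply the roughness. The main step is Lemma A.3, which shows that for the weight (1.1) the penalty term has the favourable sign in the Rellich identity, up to terms of lower order.

The Rellich method in Lipschitz domains is that of Jerison and Kenig [15]. The Robin problem with a fixed coefficient in such domains is treated in [18]. Boundary conditions formulated with respect to harmonic measure go back to Doob [12]. Robin coefficients proportional to the flux of a Dirichlet solution occur in Kovařík's optimization of the first eigenvalue under a mass constraint [17].

## 2. Assumptions and main results

Throughout the paper,

$$2\le p<\infty,\qquad\gamma=\frac1p,\qquad\vartheta=\frac{1-\gamma}{2-\gamma}=\frac{p-1}{2p-1},\qquad\delta(x)=\operatorname{dist}(x,\Gamma).$$

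The norm of $L^2(\Gamma)$ is written $\|\cdot\|$. Constants $c,C>0$ never depend on $\varepsilon$. Our hypotheses on $a$ and $L$ are those of [5].

- **(A1)** The function $a$ is measurable in $x$ and $C^2$ in $y$, with $a(\cdot,0)\in L^p(\Omega)$ and $\partial_ya\ge0$. On each set $\Omega\times[-M,M]$, the functions $\partial_ya$ and $\partial^2_{yy}a$ are bounded, and $\partial^2_{yy}a$ is uniformly Lipschitz in $y$.
- **(A2)** The function $L$ is measurable in $x$ and $C^2$ in $y$, with $L(\cdot,0)\in L^1(\Omega)$ and $\partial_yL(\cdot,0)\in L^p(\Omega)$. On each set $\Omega\times[-M,M]$, the function $\partial^2_{yy}L$ is bounded and uniformly Lipschitz in $y$.

**Theorem 2.1.** *Assume (A1), (A2), $p>n/2$, and that $\alpha,\beta$ are finite. Let $\bar u$ be a local solution of $(P)$ satisfying the second order condition (5.1). There are $\rho,\varepsilon^*,C>0$ such that, for $0<\varepsilon<\varepsilon^*$, problem $(P_\varepsilon)$ has a local solution $\bar u_\varepsilon$ with $\|\bar u_\varepsilon-\bar u\|<\rho$, and every such solution satisfies*

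$$\|\bar u_\varepsilon-\bar u\|\le C\varepsilon^{\vartheta}.$$

In the next two theorems, $n\ge2$, $N>0$ and $-\infty<\alpha<0<\beta<\infty$ are arbitrary. We take $a=0$ and $L(x,y)=g_0(x)y$, so that $(P)$ and $(P_b)$ have unique solutions $\bar u$ and $\bar u_b$.

**Theorem 2.2.** *For every $\vartheta'>\vartheta$ there are a bounded Lipschitz domain $\Omega\subset\mathbb R^n$, a function $g_0\in L^p(\Omega)$ and $c>0$ such that*

$$\|\bar u_b-\bar u\|_{L^1(\Gamma)}\ge c\,\varepsilon^{\vartheta'}$$

*for all small $\varepsilon$ and all penalty coefficients with $\int_\Gamma b\,d\sigma\le1/\varepsilon$.*

Here $b$ may depend on $\varepsilon$ and on the data in any way. The Lipschitz constant of the domain grows as $\vartheta'\downarrow\vartheta$.

**Theorem 2.3.** *Let $\eta(\varepsilon)>0$ tend to $0$ as $\varepsilon\to0$. There are a bounded Lipschitz domain $\Omega\subset\mathbb R^n$ and a constant $g_0$ such that, for $b=1/\varepsilon$,*

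$$\limsup_{\varepsilon\to0}\frac{\|\bar u_b-\bar u\|}{\eta(\varepsilon)}=\infty.$$

Theorem 2.1 is deduced from estimates for linear equations, which require some notation. Let $Y$ be the space with norm

$$\|f\|_Y^2=\sup_{t>0}\frac1t\int_{\{\delta\le t\}}f^2\,dx.$$

Then $H^1(\Omega)\subset Y\subset L^2(\Omega)$. Summation over dyadic boundary layers gives $\int_\Omega\delta^{-\gamma}|f|\le C\|f\|_Y$.

Let $Su$ be the Poisson integral of $u$. By Dahlberg's theorem, recalled in Section A.1,

$$\|Su\|_Y\le C\|u\|.\tag{2.1}$$

For $g\in L^2(\Omega)$, or for $|g|\le C\delta^{-\gamma}$, let $Gg\in H^1_0(\Omega)$ solve $-\Delta Gg=g$. Define $Bg\in L^2(\Gamma)$ by $\int_\Gamma uBg=\int_\Omega gSu$. Testing with $\phi-S\phi$ shows that $Bg=-\partial_\nu Gg$, that is,

$$\int_\Omega\nabla Gg\cdot\nabla\phi=\int_\Omega g\phi-\int_\Gamma\phi\,Bg\qquad\text{for all }\phi\in H^1(\Omega).\tag{2.2}$$

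Thus (1.1) means $\Theta=G\delta^{-\gamma}$ and $k=B\delta^{-\gamma}$. The weight $k$ belongs to $L^2(\Gamma)$. It is positive a.e., because harmonic measure and $\sigma$ have the same null sets.

Robin problems are understood weakly in $V_b=\{v\in H^1(\Omega):\int_\Gamma bv^2<\infty\}$. The form $\int_\Omega|\nabla v|^2+\int_\Gamma bv^2$ controls the $H^1$ norm, so the Lax–Milgram theorem and the weak maximum principle apply. For $f\in L^2(\Gamma)$, $u\in L^\infty(\Gamma)$ and $g\in L^2(\Omega)$ we use the following operators:

- $R_bf$ is the harmonic function $v$ with $\partial_\nu v+bv=f$;
- $S_bu$ is the harmonic function $v$ with $\partial_\nu v+bv=bu$;
- $G_bg$ solves $-\Delta v=g$ with $\partial_\nu v+bv=0$, and $B_bg=b\,G_bg|_\Gamma$.

By (2.2) and the symmetry of the form,

$$G_bg=Gg+R_bBg,\qquad\int_\Omega g\,S_bu=\int_\Gamma u\,B_bg.\tag{2.3}$$

The index $\varepsilon>0$ stands for $b=k/\varepsilon$, and $\varepsilon=0$ refers to the Dirichlet problem.

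**Theorem 2.4.** *Let $Z$ be either $L^p(\Omega)$ or $Y$. There is $C=C(\Omega,p)$ such that, for $0<\varepsilon\le1$, $u\in L^\infty(\Gamma)$ and $g\in Z$,*

$$\|S_\varepsilon u\|_{L^2(\Gamma)}+\|S_\varepsilon u\|_Y\le C\|u\|,\tag{2.4}$$

$$\|(G_\varepsilon-G)g\|_Y\le C\varepsilon\|g\|_Z,\qquad\|(B_\varepsilon-B)g\|\le C\varepsilon^\vartheta\|g\|_Z.\tag{2.5}$$

**Remark 2.5.** For $p=2$, duality shows that $S_\varepsilon-S:L^2(\Gamma)\to L^2(\Omega)$ has norm $O(\varepsilon^{1/3})$. For bounded data, every order below $1/2$ is obtained by taking $p$ large in (1.1). Since $k\in L^2(\Gamma)$, the optimal exponent is unchanged if the size of $b$ is measured in $L^r(\Gamma)$ with $1\le r\le2$.

Sections 3 to 5 derive Theorem 2.1 from Theorem 2.4, under the assumptions of the former. Section 6 treats linear quadratic problems. Theorems 2.2 and 2.3 are proved in Section 7, and Theorem 2.4 in Appendix A.

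## 3. State equation

We compare states in the norm

$$\|f\|_*=\sup\Big\{\int_\Omega fh:\|h\|_Y\le1\Big\}\le C\|f\|_{L^2(\Omega)},$$

which is monotone in $|f|$. From (2.1), (2.3) and (2.5) we get

$$\|Bf\|\le C\|f\|_*,\qquad\|(S_\varepsilon-S)u\|_*\le C\varepsilon^\vartheta\|u\|,\qquad\|(G_\varepsilon-G)g\|_*\le C\varepsilon\|g\|_{L^p(\Omega)}.\tag{3.1}$$

A set of harmonic functions that is bounded in $Y$ is relatively compact in $L^2(\Omega)$. Hence $S_\varepsilon$ extends to a compact operator from $L^2(\Gamma)$ to $L^2(\Omega)$ for $0\le\varepsilon\le1$.

For a function $0\le a_0\le M$, let $G_\varepsilon^{a_0}$ be the inverse of $-\Delta+a_0$ under the homogeneous boundary condition. The resolvent identity gives

$$(I+G_\varepsilon a_0)^{-1}=I-G_\varepsilon^{a_0}a_0,\qquad(I+a_0G_\varepsilon)^{-1}=I-a_0G_\varepsilon^{a_0}.\tag{3.2}$$

**Lemma 3.1.** *The operators $G_\varepsilon^{a_0}:L^2(\Omega)\to H^1(\Omega)$ and $G_\varepsilon^{a_0}:L^p(\Omega)\to L^\infty(\Omega)$ are bounded independently of $a_0$ and of $\varepsilon\in[0,1]$. For $\varepsilon=0$, the operators (3.2) are bounded in $\|\cdot\|_*$ by a constant $C(M)$.*

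*Proof.* All the quadratic forms involved dominate the one with $b=k$ and $a_0=0$. This gives the first bound. Since $p>n/2$, Stampacchia's truncation method [21] gives the second. The operator $G_0^{a_0}$ is symmetric and maps $L^2(\Omega)$ into $Y$, so $\|G_0^{a_0}f\|_{L^2(\Omega)}\le C\|f\|_*$. The last assertion follows. □

The state $y_{\varepsilon,u}$ is defined as the bounded solution of

$$y+G_\varepsilon a(\cdot,y)=S_\varepsilon u.\tag{3.3}$$

This is the weak formulation for $\varepsilon>0$ and the transposition formulation for $\varepsilon=0$.

**Lemma 3.2.** *For $u\in L^\infty(\Gamma)$ and $0\le\varepsilon\le1$, equation (3.3) has a unique bounded solution. For $u,w\in U_{ad}$,*

$$\|y_{\varepsilon,u}\|_{L^\infty(\Omega)}\le C,\qquad\|y_{\varepsilon,u}-y_{\varepsilon,w}\|_{L^2(\Omega)}\le C\|S_\varepsilon(u-w)\|_{L^2(\Omega)},\qquad\|y_{\varepsilon,u}-y_u\|_*\le C\varepsilon^\vartheta.$$

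*Proof.* We have $|S_\varepsilon u|\le\|u\|_{L^\infty(\Gamma)}$. Truncate $a$ for large $|y|$ and solve the monotone equation for $z=y-S_\varepsilon u$. Then $z=-G_\varepsilon^{a_0}a(\cdot,S_\varepsilon u)$ for a difference quotient $a_0\ge0$. Lemma 3.1 bounds $z$ independently of the truncation, which proves existence and the first estimate.

With other bounded nonnegative difference quotients,

$$(I+G_\varepsilon a_0)(y_{\varepsilon,u}-y_{\varepsilon,w})=S_\varepsilon(u-w),$$

$$(I+Ga_0)(y_{\varepsilon,u}-y_u)=(S_\varepsilon-S)u-(G_\varepsilon-G)a(\cdot,y_{\varepsilon,u}).$$

Uniqueness and the remaining estimates follow from (3.1), (3.2) and Lemma 3.1. □

## 4. First order conditions and the adjoint equation

The implicit function theorem, applied to (3.3) in $L^\infty(\Omega)$, shows that the cost $J_\varepsilon$ of $(P_\varepsilon)$ is of class $C^2$ on $L^\infty(\Gamma)$. With $y=y_{\varepsilon,u}$, define the adjoint state and its source by

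$$\varphi_{\varepsilon,u}=G_\varepsilon^{\partial_ya(\cdot,y)}\partial_yL(\cdot,y),\qquad g_{\varepsilon,u}=\partial_yL(\cdot,y)-\partial_ya(\cdot,y)\varphi_{\varepsilon,u}.$$

They are bounded in $L^\infty(\Omega)$ and $L^p(\Omega)$ respectively, uniformly for $u\in U_{ad}$ and $0\le\varepsilon\le1$. Moreover $\varphi_{\varepsilon,u}=G_\varepsilon g_{\varepsilon,u}$, and (2.3) and (3.2) yield

$$J_\varepsilon'(u)=Nu+B_\varepsilon g_{\varepsilon,u}\in L^2(\Gamma).$$

Every local solution $u$, in the sense of either $L^2(\Gamma)$ or $L^\infty(\Gamma)$, satisfies $J'_\varepsilon(u)(w-u)\ge0$ for all $w\in U_{ad}$.

**Proposition 4.1.** *For all $u\in U_{ad}$ and $0<\varepsilon\le1$, we have $\|J'_\varepsilon(u)-J'(u)\|\le C\varepsilon^\vartheta$.*

*Proof.* Omit the index $u$, write $y$ and $g$ for the Dirichlet quantities, and put $a_0=\partial_ya(\cdot,y)$. Then

$$(I+a_0G)(g_\varepsilon-g)=\partial_yL(\cdot,y_\varepsilon)-\partial_yL(\cdot,y)-\big(\partial_ya(\cdot,y_\varepsilon)-a_0\big)\varphi_\varepsilon-a_0(G_\varepsilon-G)g_\varepsilon.$$

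The right side is bounded pointwise by $C|y_\varepsilon-y|+C|(G_\varepsilon-G)g_\varepsilon|$. Lemmas 3.1 and 3.2 and (3.1) give $\|g_\varepsilon-g\|_*\le C\varepsilon^\vartheta$. Now apply (2.5) and (3.1) to

$$J'_\varepsilon(u)-J'(u)=(B_\varepsilon-B)g_\varepsilon+B(g_\varepsilon-g).\qquad\square$$

## 5. Second order conditions and error estimates

With $z_{u,v}=(I+G\,\partial_ya(\cdot,y_u))^{-1}Sv$, the second derivative of $J$ is

$$J''(u)v^2=N\|v\|^2+\int_\Omega\big(\partial^2_{yy}L(x,y_u)-\varphi_u\,\partial^2_{yy}a(x,y_u)\big)z_{u,v}^2\,dx.$$

This formula makes sense for $v\in L^2(\Gamma)$. Let $C_{\bar u}$ be the cone of those $v\in L^2(\Gamma)$ with $J'(\bar u)v=0$, $v\ge0$ where $\bar u=\alpha$, and $v\le0$ where $\bar u=\beta$. As in [5], the sufficient condition is

$$J''(\bar u)v^2>0\qquad\text{for all }v\in C_{\bar u}\setminus\{0\}.\tag{5.1}$$

The next lemma uses a standard compactness argument; compare [6].

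**Lemma 5.1.** *There are $\rho,\mu>0$ such that $J'(u)(u-\bar u)\ge\mu\|u-\bar u\|^2$ whenever $u\in U_{ad}$ and $\|u-\bar u\|\le\rho$.*

*Proof.* Otherwise there are $u_j=\bar u+t_jv_j\in U_{ad}$ with $t_j\downarrow0$, $\|v_j\|=1$, $v_j\rightharpoonup v$ and $J'(u_j)v_j\le t_j/j$. For some $\hat u_j$ between $\bar u$ and $u_j$,

$$J'(\bar u)v_j+t_jJ''(\hat u_j)v_j^2\le t_j/j.\tag{5.2}$$

By Lemmas 3.1 and 3.2, the states and adjoint states of $\hat u_j$ are uniformly bounded and converge in $L^2(\Omega)$ to those of $\bar u$. Since $S$ is compact, $z_{\hat u_j,v_j}\to z_{\bar u,v}$ in $L^2(\Omega)$. Therefore

$$J''(\hat u_j)v_j^2\to J''(\bar u)v^2+N(1-\|v\|^2).$$

As $J'(\bar u)v_j\ge0$, inequality (5.2) shows that this limit is nonpositive and that $J'(\bar u)v=0$. The sign conditions pass to the weak limit, so $v\in C_{\bar u}$. Now (5.1) forces $v=0$. The limit is then $N>0$, a contradiction. □

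*Proof of Theorem 2.1.* Suppose that $u\in U_{ad}$, $\|u-\bar u\|\le\rho$ and $J'_\varepsilon(u)(u-\bar u)\le0$. Lemma 5.1 and Proposition 4.1 give

$$\mu\|u-\bar u\|^2\le\big(J'(u)-J'_\varepsilon(u)\big)(u-\bar u)\le C\varepsilon^\vartheta\|u-\bar u\|.\tag{5.3}$$

This proves the estimate for every local solution in the ball.

By Lemma 3.2 and the compactness of $S_\varepsilon$, the functional $J_\varepsilon$ is weakly lower semicontinuous on $U_{ad}$. It therefore has a minimizer on $\{u\in U_{ad}:\|u-\bar u\|\le\rho\}$, to which (5.3) applies. For small $\varepsilon$ this minimizer lies in the open ball, so it is a local solution of $(P_\varepsilon)$. □

## 6. Linear quadratic problems

For linear quadratic problems we need neither bounds on the control nor the restriction $p>n/2$. The state of an unbounded control is given by the continuous extension of $S_\varepsilon$ to $L^2(\Gamma)$.

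**Theorem 6.1.** *Let $a=0$ and $L(x,y)=\frac12c_0(x)y^2+g_0(x)y$, with $0\le c_0\in L^\infty(\Omega)$ and $g_0\in L^p(\Omega)$. Let $-\infty\le\alpha<\beta\le\infty$. Then the unique solutions of $(P)$ and $(P_\varepsilon)$ satisfy $\|\bar u_\varepsilon-\bar u\|\le C\varepsilon^\vartheta$ for $0<\varepsilon\le1$.*

*Proof.* The gradient $J'_\varepsilon(u)=Nu+B_\varepsilon(c_0S_\varepsilon u+g_0)$ is strongly monotone with constant $N$. The two variational inequalities therefore give

$$N\|\bar u_\varepsilon-\bar u\|\le\|J'_\varepsilon(\bar u)-J'(\bar u)\|\le\|(B_\varepsilon-B)g_0\|+\|(B_\varepsilon-B)(c_0S_\varepsilon\bar u)\|+\|B(c_0(S_\varepsilon-S)\bar u)\|.$$

For the first term use (2.5) with $Z=L^p(\Omega)$. For the second use (2.4) and (2.5) with $Z=Y$. For the third use (3.1), whose proof did not require $p>n/2$. □

## 7. An example

We cover part of a flat boundary with small hills, each having a narrow crater. Write $x=(x',x_n)$. Fix an integer $m\ge3$ and put $\kappa=1/(m+2)$. Choose a radial function $\psi_0:\mathbb R^{n-1}\to[0,2]$, smooth away from the origin, such that

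$$\psi_0(\xi)=\frac{|\xi|}\kappa\ \text{ if }|\xi|\le\kappa,\qquad\psi_0(\xi)=2\ \text{ if }\tfrac12\le|\xi|\le\tfrac23,\qquad\psi_0(\xi)=0\ \text{ if }|\xi|\ge1.$$

For $j\ge j_0\ge3$, let $d_j=2^{-j}$, and let $\ell_j\le d_j^3$ be a decreasing sequence of powers of $2$. Divide $[2d_j,3d_j]^{n-1}$ into $M_j=(d_j/(4\ell_j))^{n-1}$ cubes of side $4\ell_j$, the *cells of generation $j$*. On the cell with centre $\xi$ set $\psi(x')=\ell_j\psi_0((x'-\xi)/\ell_j)$, and set $\psi=0$ outside all cells. Then

$$\Omega=\{x:\ x'\in(-1,1)^{n-1},\ \psi(x')<x_n<1\}$$

is a Lipschitz domain. To a cell with centre $\xi$ and $\ell=\ell_j$ we associate:

- the part $\Sigma$ of the graph of $\psi$ above the cell;
- the part $U$ of $\Omega\cap\{x_n<4\ell\}$ above the cell;
- the plateau $\Pi=\{x\in\Sigma:\ell/2\le|x'-\xi|\le2\ell/3\}$;
- the crater $K=\{x:|x'-\xi|<\kappa x_n,\ x_n<\ell\}$.

All the sets $U$ are similar to one Lipschitz domain. The trace and Poincaré inequalities thus give

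$$\min_{s\in\mathbb R}\int_\Sigma|w-s|^2\le C\ell\int_U|\nabla w|^2.\tag{7.1}$$

Let $h=2\ell_j^{-\gamma}$ in the craters of generation $j$, and $h=0$ elsewhere. Then $\int_\Omega h^p\le C\sum_jd_j^{n-1}<\infty$.

**Lemma 7.1.** *With constants independent of $j_0$ and $(\ell_j)$,*

$$G1\le C\delta,\qquad0\le B1\le C,\qquad0\le Bh\le C\ell_{j_0}^{1-\gamma}.$$

*Moreover, $B1\ge1/(4n)$ on every plateau.*

*Proof.* Let $(f,\Lambda)$ be $(1,1)$ or $(h,\ell_{j_0}^{1-\gamma})$. Since $h\le2x_n^{-\gamma}1_{\{x_n<\ell_{j_0}\}}$, comparison with functions of $x_n$ gives $0\le Gf\le C\Lambda x_n$. We claim that $Gf(x)\le C\Lambda|x-y|$ for every $y\in\Gamma$.

This is clear if $y_n=0$. Suppose $y$ lies on a hill of generation $j$. Since $\psi_0$ is convex near its only singular point, there is an exterior ball of radius $c\ell_j$ at $y$. For $|x-y|<\ell_j$ we have $Gf\le C\Lambda\ell_j$ and $f\le2\Lambda/\ell_j$, so the usual radial barrier proves the claim there. For $|x-y|\ge\ell_j$ use $x_n\le3|x-y|$. On the remaining faces, near which $h=0$, use the same barrier at a fixed scale.

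Outside a closed null set, $\Gamma$ is smooth and $f$ is locally bounded. There $Bf$ is the classical inner normal derivative of $Gf$, and the upper bounds follow.

Finally, the ball of radius $1/4$ resting on a plateau point of generation $j$ lies in $\Omega$. Indeed, the hills of generations $i\ge j$ are no higher than that point. Above generation $i<j$, the ball has height at least $d_i^2/2>2\ell_i$. Comparison with the solution of $-\Delta z=1$ that vanishes on the boundary of this ball gives $B1\ge1/(4n)$. □

In a crater we use the function $Q=\kappa^2x_n^2-|x'-\xi|^2$. Direct computation gives

$$1\le-\Delta Q\le2n,\qquad\Delta(x_n^mQ)\le0\quad\text{in }K.\tag{7.2}$$

On the lateral surface, $Q=0$ and $|\nabla Q|$ is a constant multiple of $x_n$. On the top $\{x_n=\ell\}$ we have $Q\ge\kappa\ell\delta$, and hence $G1\le CQ/\ell$.

If $a=0$ and $L=-\lambda Ng(x)y$, then (2.3) and pointwise minimization give

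$$\bar u=\operatorname{Proj}_{[\alpha,\beta]}(\lambda q),\qquad\bar u_b=\operatorname{Proj}_{[\alpha,\beta]}(\lambda bv),\qquad\text{where }q=Bg,\quad v=R_bq.\tag{7.3}$$

In both proofs below $q$ is bounded, and we fix $\lambda>0$ so small that $\bar u=\lambda q$.

*Proof of Theorem 2.2.* Take $\ell_j=d_j^m$ and $g=1-h$. By Lemma 7.1, we can fix $j_0$ so that $q\ge1/(8n)$ on all plateaus. Consider a large $j$ and write $\ell,d,M$ for $\ell_j,d_j,M_j$.

In a crater $g\le-\ell^{-\gamma}$. By (7.2) and the maximum principle,

$$Gg\le Q\,\Big[\frac C\ell\Big(\frac{x_n}\ell\Big)^m-\frac{\ell^{-\gamma}}{2n}\Big]\quad\text{in }K.$$

For $x_n\le d\ell$ and $j$ large, the bracket is at most $-\ell^{-\gamma}/(4n)$. Let $T$ be the part of the lateral surface where $d\ell/2<x_n<d\ell$. Then

$$q\le-cd\ell^{1-\gamma}\ \text{ on }T,\qquad\sigma(T)\ge c(d\ell)^{n-1}.$$

Let $b$ be a penalty coefficient with $\int_\Gamma b\le1/\varepsilon$. Put $\tilde q=\bar u_b/\lambda$ and $\mathcal E=\|\tilde q-q\|_{L^1(\Gamma)}$. Since $\alpha<0<\beta$, formula (7.3) shows that $\tilde q$ lies between $0$ and $bv$. For a small constant $c_1$, call a cell of generation $j$ *good* if

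$$\int_\Sigma|\tilde q-q|\le c_1d^n\ell^{n-\gamma}\qquad\text{and}\qquad\int_\Sigma b\le\frac4{M\varepsilon}.$$

If fewer than half of the cells are good, the first condition fails in at least a quarter of them. In that case

$$\mathcal E\ge cMd^n\ell^{n-\gamma}\ge c\,d^{2n-1}\ell^{1-\gamma}.\tag{7.4}$$

Suppose instead that at least half of the cells are good, and apply Chebyshev's inequality in a good cell. If $c_1$ is small enough, then $\tilde q<0$, and hence $v<0$, on at least half of $T$. On at least half of $\Pi$ we have both $\tilde q\ge1/(16n)$ and $b\le16/(M\varepsilon\sigma(\Pi))$. On that set $v\ge s:=c_2\varepsilon d^{n-1}$, for a constant $c_2>0$.

Test the equation of $v$ with $w=\min(v^+,s)$. Since $bv\ge\tilde q$ where $w>0$,

$$\int_\Omega|\nabla w|^2=\int_\Gamma(q-bv)w\le\int_\Gamma(q-\tilde q)w\le s\,\mathcal E.$$

In a good cell, $w$ takes each of the values $0$ and $s$ on a subset of $\Sigma$ of measure at least $c(d\ell)^{n-1}$. By (7.1), $\int_\Omega|\nabla w|^2\ge cMs^2(d\ell)^{n-1}/\ell$. Therefore

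$$\mathcal E\ge c\,d^{3n-3}\varepsilon/\ell.\tag{7.5}$$

One of (7.4) and (7.5) always holds, so

$$\mathcal E\ge c\,\ell^{3n/m}\min\{\ell^{1-\gamma},\varepsilon/\ell\}.$$

For small $\varepsilon$, choose $j$ with $\varepsilon^{1/(2-\gamma)}\le\ell_j<2^m\varepsilon^{1/(2-\gamma)}$. Then $\mathcal E\ge c\,\varepsilon^{\vartheta+3n/m}$. It remains to take $m$ with $3n/m\le\vartheta'-\vartheta$. □

*Proof of Theorem 2.3.* Take $m=3$ and $g=1$, and choose $\ell_j$ so small that $\ell_j^{1/4}+\eta(\ell_j^{1/2})\le d_j^n$. By (7.2), $G1\le CQ/\ell$ in each crater, so $q\le Cx_n/\ell$ on its lateral surface. Thus $q\le1/(8n)$ on a fixed fraction of $\Sigma$, while $q\ge1/(4n)$ on $\Pi$. Over generation $j$, the $L^2$ distance from $\bar u$ to the cellwise constant functions is therefore at least $cd_j^{(n-1)/2}$.

For $b=1/\varepsilon$ we have $\int_\Omega|\nabla v|^2=\int_\Gamma(qv-v^2/\varepsilon)\le C\varepsilon$. By (7.3), $\bar u_b$ is the trace of a function with Dirichlet integral at most $C/\varepsilon$. By (7.1), its distance to the cellwise constant functions is at most $C(\ell_j/\varepsilon)^{1/2}$. For $\varepsilon=\ell_j^{1/2}$ we obtain

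$$\|\bar u_b-\bar u\|\ge cd_j^{(n-1)/2}-Cd_j^n,\qquad\eta(\varepsilon)\le d_j^n.$$

Letting $j\to\infty$ proves the theorem. □

## Appendix A: The weighted Robin problem in Lipschitz domains

Constants in this appendix depend only on $\Omega$ and $p$. We write $D(x,r)=\{y\in\Omega:|y-x|<r\}$.

Cover $\Gamma$ by finitely many coordinate cylinders in which it is a Lipschitz graph, and let $e_i$ be their outward unit axes. Choose smooth functions $\chi_i$, compactly supported in these cylinders, with $\sum_i\chi_i^2=1$ near $\Gamma$. The field $X=\sum_i\chi_i^2e_i$ satisfies $X\cdot\nu\ge c$ a.e. on $\Gamma$. We denote by $v^*$ the nontangential maximal function of $v$, with approach regions wide enough to contain the inward segments parallel to the axes.

### A.1. Estimates for harmonic functions

We use the following known results.

**(H1)** ([10, 11, 16].) Harmonic measure and $\sigma$ are mutually absolutely continuous, and $\|(Su)^*\|\le C\|u\|$. This implies (2.1). For $u\in H^{1/2}(\Gamma)$, the function $Su$ is the variational solution. A harmonic function $v$ with $v^*\in L^2(\Gamma)$ is the Poisson integral of its nontangential limit.

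**(H2)** ([15, 16]; see [19] for domains of arbitrary topology.) For harmonic $v\in H^1(\Omega)$, the conditions $\partial_\nu v\in L^2(\Gamma)$ and $v|_\Gamma\in H^1(\Gamma)$ are equivalent. They imply $\|(\nabla v)^*\|\le C\|v\|_{H^1(\Gamma)}$ and $\partial_\nu v=\nu\cdot\nabla v$ a.e. The Rellich identity then holds and gives

$$\int_\Gamma\partial_\nu v\;X\cdot\nabla v\ge c\|\nabla v\|^2-C\int_\Omega|\nabla v|^2.\tag{A.1}$$

**(H3)** ([3] and [4, Chap. 11].) There are $c>0$ and $M_0>1$ with the following property. Let $\xi\in\Gamma$, and suppose that the ball of centre $\xi$ and radius $r$ lies in the $i$th cylinder. If $z\ge0$ is harmonic in $D(\xi,r)$ and vanishes on the part of $\Gamma$ in that ball, then $-\partial_{e_i}z\ge cz/\delta$ in $D(\xi,r/M_0)$. By the interior gradient estimate, also $-\partial_{e_i}z\ge c|\nabla z|$ there.

**(H4)** ([13, Thm. 4.1], after flattening and even reflection.) Let $x\in\Omega$ and $r\le\operatorname{diam}\Omega$. Let $0\le z\in H^1(\Omega)$ be harmonic, with $\partial_\nu z\le0$ weakly on $\{y\in\Gamma:|y-x|<r\}$. Then $z(x)\le Cr^{-n}\int_{D(x,r)}z$.

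For $g\in L^2(\Omega)$, write $Gg$ as the Newtonian potential of $g$ minus a harmonic function. The potential is in $H^2_{\rm loc}(\mathbb R^n)$, so its trace is in $H^1(\Gamma)$, and (H2) gives

$$\|Gg\|_Y+\|\nabla Gg\|_Y\le C\|g\|_{L^2(\Omega)}.\tag{A.2}$$

We call $v$ *admissible* if it is a bounded harmonic function in $H^1(\Omega)$ with $\partial_\nu v\in L^2(\Gamma)$. For such $v$ we put

$$A=\|v\|_{L^2(\Gamma)},\qquad E=A+\|\nabla v\|_{L^2(\Gamma)}.$$

For $t\in2^{\mathbb Z}$, let $\Omega_t=\{x\in\Omega:t/2<\delta(x)\le t\}$. Then $|\Omega_t|\le Ct$.

**Lemma A.1.** *Let $v$ be admissible. If $\|f\|_{L^2(\Omega_t)}\le Mt^{1/2-\gamma}$ for all $t\in2^{\mathbb Z}$, then*

$$\int_\Omega|f||\nabla v|\le CMA^{1-\gamma}E^\gamma.$$

*In particular,*

$$\int_\Omega\big(\delta^{-\gamma}|v||\nabla v|+\delta^{1-\gamma}|\nabla v|^2\big)\le CA^{2-\gamma}E^\gamma.\tag{A.3}$$

*Proof.* By (H1) and (H2), estimate (2.1) applies to $v$ and to $\nabla v$. Together with Caccioppoli's inequality, it gives

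$$\|v\|_{L^2(\Omega_t)}\le Ct^{1/2}A,\qquad\|\nabla v\|_{L^2(\Omega_t)}\le Ct^{1/2}\min\{E,A/t\}.$$

Splitting the sum at $t=A/E$, we find $\sum_tt^{1-\gamma}\min\{E,A/t\}\le CA^{1-\gamma}E^\gamma$. This proves the first claim. The functions $\delta^{-\gamma}v$ and $\delta^{1-\gamma}|\nabla v|$ satisfy its hypothesis with $M=CA$, which gives (A.3). □

### A.2. Properties of the weight

**Lemma A.2.** *The function $\Theta$ is bounded, and*

$$-\partial_{e_i}\Theta\ge c|\nabla\Theta|-C\delta^{1-\gamma}\qquad\text{in }\Omega\cap\operatorname{supp}\chi_i.\tag{A.4}$$

*Proof.* We have $\int_{D(y,s)}\delta^{-\gamma}\le Cs^{n-\gamma}$ for all $y$ and $s$. Comparison with the Green function of a ball shows that the Green potential of $\delta^{-\gamma}$ in any set $D(\xi,r)$ is at most $Cr^{2-\gamma}$. In particular, $\Theta$ is bounded.

Since $\nabla\Theta$ is locally bounded, it suffices to prove (A.4) at points $x$ with $\delta(x)$ small. Let $\xi\in\Gamma$ be a nearest point to $x$, and put $r=2M_0\delta(x)$. In $D(\xi,r)$ write $\Theta=\Theta_1+\Theta_2$, where $\Theta_2$ is the Green potential of $\delta^{-\gamma}$ in that set.

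The interior gradient estimate in $D(x,\delta(x)/2)$ gives $|\nabla\Theta_2(x)|\le C\delta(x)^{1-\gamma}$. The function $\Theta_1$ is nonnegative and harmonic, and it vanishes on the part of $\Gamma$ in the ball. By (H3), $-\partial_{e_i}\Theta_1(x)\ge c|\nabla\Theta_1(x)|$. These two estimates prove (A.4). □

For admissible $v$, take $g=\delta^{-\gamma}$ and $\phi=v^2$ in (2.2), and test $\Delta v=0$ with $\Theta v$. The result is

$$\int_\Gamma kv^2=\int_\Omega\delta^{-\gamma}v^2+2\int_\Omega\Theta|\nabla v|^2.\tag{A.5}$$

**Lemma A.3.** *Every admissible $v$ satisfies*

$$\int_\Gamma k\,v\,X\cdot\nabla v\ge-C\Big(A^{2-\gamma}E^\gamma+\int_\Gamma kv^2\Big).$$

*Proof.* Fix $i$ and write $e=e_i$, $\chi=\chi_i$, $\zeta=\chi^2$ and $v_e=\partial_ev$. Suppose first that $v$ is harmonic in a neighbourhood of $\overline\Omega\cap\operatorname{supp}\chi$. Put $W=v\nabla v$, so that $\nabla(vv_e)=\partial_eW$ and $\operatorname{div}W=|\nabla v|^2$. By (2.2),

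$$\int_\Gamma k\zeta vv_e=\int_\Omega\delta^{-\gamma}\zeta vv_e-\int_\Omega(\nabla\Theta\cdot\nabla\zeta)vv_e-\int_\Omega\zeta\,\nabla\Theta\cdot\partial_eW.$$

Since $\Theta\in H^1_0(\Omega)$, two integrations by parts give

$$-\int_\Omega\zeta\,\nabla\Theta\cdot\partial_eW=\int_\Omega\Theta\big(\zeta\,\partial_e|\nabla v|^2+\nabla\zeta\cdot\partial_eW\big)=-\int_\Omega\partial_e(\Theta\zeta)|\nabla v|^2-\int_\Omega\partial_e(\Theta\nabla\zeta)\cdot W.$$

By (A.4),

$$-\int_\Omega\zeta\,\partial_e\Theta\,|\nabla v|^2\ge c\int_\Omega\chi^2|\nabla\Theta||\nabla v|^2-C\int_\Omega\chi^2\delta^{1-\gamma}|\nabla v|^2.$$

The other integrands containing a derivative of $\Theta$ are bounded by $C|\chi||\nabla\Theta||v||\nabla v|$. By Young's inequality they are absorbed in the positive term, up to $C|\nabla\Theta|v^2$. Hence

$$\int_\Gamma k\zeta vv_e\ge-C\int_{\Omega\cap\operatorname{supp}\chi}\Big[\delta^{-\gamma}|v||\nabla v|+(\delta^{1-\gamma}+\Theta)|\nabla v|^2+(1+|\nabla\Theta|)v^2\Big].\tag{A.6}$$

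For a general admissible $v$, apply (A.6) to $v(\cdot-se)$ and let $s\downarrow0$. These functions are uniformly bounded. On each line parallel to $e$, their gradients are bounded by the value of $(\nabla v)^*$ where the line meets the graph. Since $k$ and $(\nabla v)^*$ belong to $L^2(\Gamma)$ and $\gamma<1$, dominated convergence applies on both sides. So (A.6) holds for $v$.

Finally, (A.4) implies $|\nabla\Theta|\le C-CX\cdot\nabla\Theta$ in $\Omega$. Therefore

$$\int_\Omega|\nabla\Theta|v^2\le C\int_\Omega v^2+C\int_\Omega\Theta\operatorname{div}(v^2X)\le C\int_\Omega\big(v^2+\Theta|\nabla v|^2\big)\le C\int_\Gamma kv^2,$$

where the last step uses (A.5). Sum (A.6) over $i$ and use this estimate together with (A.3) and (A.5). □

### A.3. Dependence on the penalty parameter

Let $0<\varepsilon\le1$. The operator $R_\varepsilon$ preserves positivity, its trace is symmetric on $L^2(\Gamma)$, and $R_\varepsilon k=\varepsilon$.

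**Lemma A.4.** *For $g\in L^\infty(\Omega)$, we have $\|R_\varepsilon Bg\|_{L^2(\Gamma)}\le C\varepsilon\|g\|_Z$, where $Z=L^p(\Omega)$ or $Z=Y$.*

*Proof.* We first show that

$$R_\varepsilon1\le C\varepsilon\,\delta^{\gamma-1}\quad\text{in }\Omega.\tag{A.7}$$

Fix $x\in\Omega$. For $j\ge0$, let $r_j=2^j\delta(x)$, let $f_j$ be the indicator function of $\{y\in\Gamma:r_j\le|y-x|<2r_j\}$, and let $z_j=R_\varepsilon f_j\ge0$. Only indices with $r_j\le\operatorname{diam}\Omega$ contribute. The definition of $k$ and the equation of $z_j$, tested with $1$, give

$$\int_\Omega\delta^{-\gamma}z_j=\int_\Gamma kz_j=\varepsilon\int_\Gamma f_j\le C\varepsilon r_j^{n-1}.$$

We have $\delta\le2r_j$ in $D(x,r_j)$, and $\partial_\nu z_j\le0$ on the part of $\Gamma$ within distance $r_j$ of $x$. By (H4), $z_j(x)\le C\varepsilon r_j^{\gamma-1}$. Summing over $j$ proves (A.7).

For $h\in L^\infty(\Omega)$, set $Th=\varepsilon^{-1}R_\varepsilon B(\delta^{-\gamma}h)|_\Gamma$. The operator $T$ is positive and $T1=1$. Jensen's inequality gives $|Th|^r\le T|h|^r$ for $r\ge1$. By symmetry and (A.7),

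$$\int_\Gamma|Th|^r\le\frac1\varepsilon\int_\Omega\delta^{-\gamma}|h|^r\,R_\varepsilon1\le C\int_\Omega\frac{|h|^r}\delta.$$

With $h=\delta^\gamma g$ this reads

$$\|R_\varepsilon Bg\|_{L^r(\Gamma)}^r\le C\varepsilon^r\int_\Omega|g|^r\delta^{r\gamma-1}.$$

For $r=p$, the last integral is $\|g\|_{L^p(\Omega)}^p$, and $p\ge2$. For $r=2$, summation over the layers $\Omega_t$ bounds it by $C\|g\|_Y^2$. □

**Proposition A.5.** *Let $f/k\in L^\infty(\Gamma)$ and $v=R_\varepsilon f$. Then $v$ is admissible, and*

$$A\le C\varepsilon^{1/(2-\gamma)}\|f\|,\tag{A.8}$$

$$E^2\le C\Big(\Big|\int_\Gamma f\,X\cdot\nabla v\Big|+\|f\|A+\frac1\varepsilon A^{2-\gamma}E^\gamma\Big).\tag{A.9}$$

*Proof.* Comparison gives $|v|\le\varepsilon\|f/k\|_{L^\infty(\Gamma)}$. Hence $\partial_\nu v=f-kv/\varepsilon\in L^2(\Gamma)$, and $v$ is admissible. Testing with $v$ yields

$$\int_\Omega|\nabla v|^2+\frac1\varepsilon\int_\Gamma kv^2\le\|f\|A.\tag{A.10}$$

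Let $\ell=\varepsilon^{1/(2-\gamma)}$. The trace inequality at scale $\ell$, (A.5) and (A.10) give

$$A^2\le C\ell\Big(\int_\Omega|\nabla v|^2+\ell^{-2}\int_{\{\delta<\ell\}}v^2\Big)\le C\ell\Big(\int_\Omega|\nabla v|^2+\frac1\varepsilon\int_\Omega\delta^{-\gamma}v^2\Big)\le C\ell\|f\|A.$$

This proves (A.8), and also $A^2\le C\|f\|A$.

Now multiply the boundary condition $\partial_\nu v+kv/\varepsilon=f$ by $X\cdot\nabla v$ and integrate over $\Gamma$. By (A.1) and Lemma A.3,

$$c\|\nabla v\|^2\le\int_\Gamma f\,X\cdot\nabla v+C\int_\Omega|\nabla v|^2+\frac C\varepsilon\int_\Gamma kv^2+\frac C\varepsilon A^{2-\gamma}E^\gamma.$$

Together with (A.10), this proves (A.9). □

*Proof of Theorem 2.4.* Let $f/k$ be bounded and $v=R_\varepsilon f$. Inserting (A.8) in (A.9) gives $E^2\le C\|f\|E+C\|f\|^{2-\gamma}E^\gamma$, so $E\le C\|f\|$. Hence $\|kv/\varepsilon\|=\|f-\partial_\nu v\|\le C\|f\|$. For $u\in L^\infty(\Gamma)$, symmetry gives

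$$\Big|\int_\Gamma f\,S_\varepsilon u\Big|=\Big|\frac1\varepsilon\int_\Gamma kuv\Big|\le C\|u\|\|f\|.$$

Such functions $f$ are dense in $L^2(\Gamma)$, because $k>0$ a.e. Together with (2.1), this proves (2.4).

Next let $g\in L^\infty(\Omega)$ with $\|g\|_Z=1$, and put $f=Bg$ and $v=R_\varepsilon f$. Then $f/k$ is bounded and $\|f\|\le C$. By (2.3),

$$(G_\varepsilon-G)g=v,\qquad(B_\varepsilon-B)g=-\partial_\nu v.$$

Lemma A.4 gives $A\le C\varepsilon$. With (2.1), this proves the first estimate in (2.5).

For the second, put

$$g_i=-\Delta(\chi_i^2Gg)=\chi_i^2g-2\nabla(\chi_i^2)\cdot\nabla Gg-\Delta(\chi_i^2)\,Gg.$$

Formula (2.2) shows that $Bg_i=\chi_i^2f$. Hölder's inequality and (A.2) give $\|g_i\|_{L^2(\Omega_t)}\le Ct^{1/2-\gamma}$ for either choice of $Z$. By (H1) and (H2), $\partial_{e_i}v$ is the Poisson integral of its boundary values. Lemma A.1 therefore yields

$$\Big|\int_\Gamma f\,X\cdot\nabla v\Big|=\Big|\sum_i\int_\Gamma(Bg_i)\,\partial_{e_i}v\Big|=\Big|\sum_i\int_\Omega g_i\,\partial_{e_i}v\Big|\le CA^{1-\gamma}E^\gamma.$$

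Since $A\le E$ and $A\le C\varepsilon$, inequality (A.9) becomes

$$E^2\le CA^{1-\gamma}E^\gamma\le C\varepsilon^{1-\gamma}E^\gamma.$$

Thus $\|\partial_\nu v\|\le E\le C\varepsilon^{(1-\gamma)/(2-\gamma)}=C\varepsilon^\vartheta$, which proves (2.5) for bounded $g$.

For general $g\in Z$, apply this to the truncations of $g$. They converge to $g$ in $L^2(\Omega)$, and their norms in $Z$ do not exceed $\|g\|_Z$. For fixed $\varepsilon$, the operators $G_\varepsilon-G:L^2(\Omega)\to H^1(\Omega)$ and $B_\varepsilon-B:L^2(\Omega)\to L^1(\Gamma)$ are continuous. Fatou's lemma gives (2.5). □
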